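# The exact cost of learning a kernel with few atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Micchelli and Pontil showed that learning a kernel from $m$ examples is equivalent to a regularization problem in feature space, and that both problems have solutions with at most $m+1$ atoms. It is now known that $m$ atoms suffice. We determine what is lost when only $k<m$ atoms are allowed. The worst-case factor by which the squared norm must grow is computed exactly for every $m$, every $k$ and every condition number. For Gaussian kernels with variances in a compact interval, we show that this factor tends to one geometrically in $k$, uniformly in the sample size and the data, and we identify the exact rate.

## 1 Introduction

This paper concerns the number of basic kernels needed to learn a kernel. Given a compact family of kernels $G(\theta)$, $\theta\in\Theta$, and inputs $x_1,\dots,x_m$, one solves

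$$\min\Big\{q\big((f(x_j))_{j=1}^m,\|f\|_K^2\big): f\in\mathcal H_K,\ K=\int_\Theta G(\theta)\,dp(\theta)\Big\},\tag{1.1}$$

where $p$ ranges over probability measures and $q$ weighs the fit against the norm. Building on [1, 11], Micchelli and Pontil [12, Theorem 2.1] proved that (1.1) is equivalent to a problem in the dual of a space of continuous Hilbert space valued functions. They also solved both problems with a measure $p$ having at most $m+1$ atoms.

The count can be lowered to $m$. This follows from the multiresponse form of Elfving's theorem [17] or from the general representer theorems in [3, 5]. One atom per example is also the count in the recent treatment [13]. For smaller budgets, the known results are upper bounds of greedy or Maurey type [14]. For example, Jin, Yang and Mahdavi [7] obtain an additive error $O(1/k)$ with $k$ kernels for the square loss, and a geometric rate under conditions that limit the dependence among the kernel matrices.

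We extend the theorem of [12] to every budget $k$, in the same setting and with the best constant. If the Gram matrices lie between $S$ and $\kappa S$, then $k$ atoms reproduce any fitted values while multiplying the squared norm by at most

$$\Lambda(m,k,\kappa):=1+\frac{v(\kappa-1)^2}{\big(\sqrt\kappa+\sqrt{1+v(\kappa-1)}\big)^2},\qquad v=v_{m,k}:=\frac{m-k}{k(m-1)}.\tag{1.2}$$

This factor is attained for all $m,k,\kappa$. At $k=m$ it equals one, which is the representer theorem. At $k=1$ it is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$.

For Gaussian kernels, the principal example in [1], much more is true. A factor $1+\varepsilon$ is achieved with $O(\log(1/\varepsilon))$ atoms, whatever the number and position of the inputs and whatever the loss. We determine the constant in front of the logarithm.

The closest work on this second result concerns exponential sums [4, 9] and the approximation of Gaussian scale mixture densities, for which a lower bound $\Omega(\log(1/\varepsilon))$ is given in [10]. Those results do not settle our question. The norm in (1.1) involves the reciprocal of a spectral density, so a small uniform error in that density gives no upper bound. For a lower bound, one must also exclude mixtures which suit the data without approximating the optimal kernel.

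Section 2 states both results, and Section 3 applies the first to the square loss. Sections 4 and 5 give the upper and lower bounds for Gaussians. The general theorem is proved in Section 6, independently of Sections 3–5. Section 7 lists what remains open.

## 2 Main result

### 2.1 Mixtures with few atoms

We write $(c,y)$ and $|c|$ for the Euclidean inner product and norm, $\mathbb S^n$ for the set of probability vectors in $\mathbb R^n$, and $A\preceq A'$ when $A'-A$ is positive semi-definite. Fix distinct inputs $\mathbf x=(x_1,\dots,x_m)$ in a set $\mathcal X$. A kernel $K$ has Gram matrix $K_{\mathbf x}$ and reproducing kernel Hilbert space $\mathcal H_K$. We put $I_{\mathbf x}f=(f(x_j))_{j=1}^m$.

The setting is that of [12]. Let $\Theta$ be a compact Hausdorff space, $\mathcal W$ a real Hilbert space, and

$$G(\theta)(x,x')=\langle\Phi(\theta,x),\Phi(\theta,x')\rangle_{\mathcal W}.$$

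We assume that the functions $\Phi_j=\Phi(\cdot,x_j)$ belong to $C(\Theta,\mathcal W)$, which carries the maximum norm $\|\cdot\|_{\infty,\mathcal W}$, and that every $G_{\mathbf x}(\theta)$ is positive definite.

Let $\mathcal K_\infty$ be the set of kernels $K_p=\int G\,dp$ with $p$ a probability measure. Let $\mathcal K_k$ be the subset for which $p$ is carried by at most $k$ points. Similarly, let $\mathcal L_\infty$ be the dual of $C(\Theta,\mathcal W)$, and let $\mathcal L_k$ consist of the functionals

$$L(\Psi)=\sum_{r=1}^k\langle w_r,\Psi(\theta_r)\rangle_{\mathcal W},\qquad w_r\in\mathcal W,\ \theta_r\in\Theta.$$

We put $D_{\mathbf x}L=(L(\Phi_j))_{j=1}^m$.

**Definition 2.1.** *The family $G$ is $\kappa$-conditioned on $\mathbf x$ if there is a positive definite matrix $S$ with $S\preceq G_{\mathbf x}(\theta)\preceq\kappa S$ for all $\theta\in\Theta$.*

By compactness, every family as above is $\kappa$-conditioned for some $\kappa$.

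The least squared norm of an interpolant of $y$ in $\mathcal H_K$ is $(y,K_{\mathbf x}^{-1}y)$. For $k\in\mathbb N\cup\{\infty\}$ define

$$\rho_k(y)=\min_{K\in\mathcal K_k}(y,K_{\mathbf x}^{-1}y),\qquad R_k(G,\mathbf x)=\sup_{y\ne0}\frac{\rho_k(y)}{\rho_\infty(y)}.$$

The Gram matrices of $\mathcal K_k$ form a compact set of positive definite matrices. For $k=\infty$ this set is the convex hull of the $G_{\mathbf x}(\theta)$. Hence the minimum is attained at a finitely supported measure, and $\rho_k$ is continuous and bounded below by a positive multiple of $|y|^2$.

### 2.2 Regularization under a budget

Following [12], call $q:\mathbb R^m\times\mathbb R_+\to\mathbb R$ *acceptable* if it is lower semi-continuous, nondecreasing in its last argument, and that argument is bounded on each sublevel set. Convexity is not required. For $\Lambda>0$ put $q_\Lambda(c,t)=q(c,\Lambda t)$, which is again acceptable. Define

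$$E_k(q)=\inf_{K\in\mathcal K_k,\ f\in\mathcal H_K}q(I_{\mathbf x}f,\|f\|_K^2),\qquad V_k(q)=\inf_{L\in\mathcal L_k}q(D_{\mathbf x}L,\|L\|^2).$$

**Theorem 2.1.** *Let $k\in\mathbb N\cup\{\infty\}$.*

*(i) For every acceptable $q$,*

$$E_k(q)=V_k(q)=\min_{y\in\mathbb R^m}q(y,\rho_k(y)).$$

*There are $\hat c\in\mathbb R^m$ and a probability measure $\hat p$ carried by at most $\min(k,m)$ points such that, with $\hat\Gamma=\sum_j\hat c_j\Phi_j$, the two infima are attained by*

$$\hat K=K_{\hat p},\qquad \hat f=\sum_j\hat c_j\hat K(x_j,\cdot),\qquad \hat L(\Psi)=\int\langle\hat\Gamma,\Psi\rangle_{\mathcal W}\,d\hat p.$$

*At each atom $\theta$ of $\hat p$ we have $\|\hat\Gamma(\theta)\|_{\mathcal W}=\|\hat L\|$. If $k\ge m$, this number also equals $\|\hat\Gamma\|_{\infty,\mathcal W}$.*

*(ii) The number $R_k(G,\mathbf x)$ is the least $\Lambda>0$ such that $E_k(q)\le E_\infty(q_\Lambda)$ for all acceptable $q$.*

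*(iii) Let $m\ge2$, $1\le k\le m$ and $\kappa\ge1$. Then*

$$\max R_k(G,\mathbf x)=\Lambda(m,k,\kappa),$$

*where the maximum is over all families that are $\kappa$-conditioned on $m$ inputs. It is attained by a family of $m$ kernels.*

The substance of the theorem is part (iii). Part (i) for $k\ge m$ is the theorem of [12] with the known count $m$, and the rest of (i) and (ii) is a simple extension. Together the three parts give

$$E_\infty(q)=V_\infty(q)\ \le\ E_k(q)=V_k(q)\ \le\ E_\infty\big(q_{\Lambda(m,k,\kappa)}\big)$$

with the best possible constant. Thus, when $q$ is a loss plus $\mu t$, the restriction to $k$ kernels costs no more than replacing $\mu$ by $\Lambda(m,k,\kappa)\mu$.

Our second theorem concerns the Gaussian family

$$G(\theta)(x,x')=\exp\Big(-\frac{|x-x'|^2}{4\theta}\Big),\qquad x,x'\in\mathbb R^d,\quad \theta\in[a,b],\quad 0<a<b.\tag{2.1}$$

Let $\Lambda_k$ be the supremum of $R_k(G,\mathbf x)$ over all finite sets of inputs, of any size. For $0<\lambda<1$ put

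$$\zeta(\lambda)=\exp\Big(-\frac{2\pi J(\lambda)}{J(\sqrt{1-\lambda^2})}\Big),\qquad J(\lambda)=\int_0^{\pi/2}\frac{ds}{\sqrt{1-\lambda^2\sin^2s}}.$$

**Theorem 2.2.** *There are $C_1,C_2>0$, depending only on $a,b,d$, such that for all $k\ge2$*

$$C_1k^{-9}\,\zeta(a/b)^k\le\Lambda_k-1\le C_2k^{d/2}\,\zeta(a/b)^k.\tag{2.2}$$

*In particular, $(\Lambda_k-1)^{1/k}\to\zeta(a/b)$. Moreover,*

$$\Lambda_k\le1+8\Big(\frac{2b}{a}\Big)^{d/2}\exp\Big(-\frac{\pi^2(k-1)}{\log(8b/a)}\Big).\tag{2.3}$$

For example, if $d=2$ and $b/a=100$, then $\Lambda_{10}<1.01$. Ten Gaussians therefore fit any data set with a squared norm within one percent of the optimum. The lower bound shows that no fixed number of Gaussians is exactly optimal for all data sets.

## 3 An example: the square loss and single features

For the square loss, the regularization parameter controls the conditioning, and the Gram matrices may be singular. We use the ridge regression identity

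$$\min_{f\in\mathcal H_K}\big\{|I_{\mathbf x}f-y|^2+\mu\|f\|_K^2\big\}=\big(y,(I+\mu^{-1}K_{\mathbf x})^{-1}y\big),\tag{3.1}$$

which holds for every kernel $K$ and every $\mu>0$.

**Corollary 3.1.** *Let $m\ge2$, $1\le k\le m$ and $q(c,t)=|c-y|^2+\mu t$. In place of positive definiteness, assume $0\preceq G_{\mathbf x}(\theta)\preceq\beta I$. Then*

$$E_k(q)\le\Lambda(m,k,1+\beta/\mu)\,E_\infty(q).$$

*For all such $m,k$ and all $\beta,\mu>0$, equality holds for some $y\neq0$ and some family of $m$ kernels of rank one.*

**Proof.** By (3.1), $E_k(q)$ equals $\rho_k(y)$ for the family of matrices $I+\mu^{-1}G_{\mathbf x}(\theta)$, and likewise for $k=\infty$. This family is $(1+\beta/\mu)$-conditioned, and the columns of its square roots are continuous features. So Theorem 2.1(iii) applies. The extremal family (6.6) below arises from $G_{\mathbf x}(r)=\beta\varphi_r\varphi_r^{\mathsf T}$. ∎

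Take finitely many single feature kernels, whose feature vectors are the columns of a matrix $X$. Since $\inf_{\lambda\in\mathbb S^n}\sum_rw_r^2/\lambda_r=\|w\|_1^2$, the value $E_k(q)$ is the minimum of $|Xw-y|^2+\mu\|w\|_1^2$ over vectors with at most $k$ nonzero entries. The corollary gives the exact worst-case price of this constraint when the columns have squared length at most $\beta$.

## 4 Gaussian and heat kernels

The upper bounds in Theorem 2.2 hold for a wider class. Write $\tilde\sigma(s)=\int e^{-st}d\sigma(t)$ for the Laplace transform of a measure. Suppose that, for $\theta\in[a,b]$,

$$G(\theta)(x,x')=\frac1{N(\theta)}\int_\Omega e^{-\theta\tau(\xi)}H_\xi(x,x')\,d\nu(\xi).\tag{4.1}$$

Here $\nu$ is a positive measure, $\tau\ge0$, each $H_\xi$ is a kernel, and the integral converges absolutely. The normalization is $N=\tilde\gamma$ for a nonzero positive measure $\gamma$ on $[0,\infty)$, and is finite on $(0,\infty)$.

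The Gaussians (2.1) have this form with Lebesgue measure on $\mathbb R^d$, $\tau(\xi)=|\xi|^2$, $H_\xi(x,x')=\cos(\xi,x-x')$ and $N(\theta)=(\pi/\theta)^{d/2}$. Heat kernels of a finite graph or a closed manifold, normalized by their trace, are also of this form.

**Theorem 4.1.** *For a family (4.1), any inputs on which it is positive definite, any $k\ge2$ and any $0<\eta<a$,*

$$R_k(G,\mathbf x)\le M:=1+8\,\frac{N(\eta)}{N(b)}\,\zeta\Big(\frac{a-\eta}{b-\eta}\Big)^{k-1}.$$

We use three classical results.

**Zolotarev's problem** ([2, (3.1) and Corollary 3.2]; see [19] for the nodes). Let $0<\alpha<\beta$ and $B(z)=\prod_{j=1}^n\frac{z-s_j}{z+s_j}$ with $s_j\in[\alpha,\beta]$. Then

$$\max_{[\alpha,\beta]}B^2\ge\zeta(\alpha/\beta)^n,\tag{4.2}$$

and for suitable distinct nodes this maximum is at most $4\zeta(\alpha/\beta)^n$. Also, $\zeta(\lambda)\le\exp(-\pi^2/\log(4/\lambda))$.

**Principal representations** [8, Chapter II, §§2–3]. Fix a Chebyshev system of $2n+1$ functions on $[\alpha,\beta]$. Every finite positive measure on this interval has the same moments as a positive measure carried by $\alpha$ and at most $n$ other points of the interval.

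**The Descartes–Laguerre rule** [15, Part V, Problem 77]. The number of real zeros of a nonzero sum $\sum_ic_ie^{-st_i}$ with $t_1<t_2<\cdots$, counted with multiplicity, is at most the number of sign changes of $(c_i)$.

The last two facts give a one-sided quadrature rule of Gauss–Radau type.

**Lemma 4.1.** *Let $\sigma$ be a finitely supported positive measure on an interval $[\alpha,\beta]$, and let $s_0<\dots<s_n$ be real. There is a positive measure $\sigma_1$, carried by $\alpha$ and at most $n$ other points of $[\alpha,\beta]$, such that $\tilde\sigma_1\ge\tilde\sigma$ on $[s_0,\infty)$, with equality at $s_0,\dots,s_n$.*

**Proof.** Take the representation above for the Chebyshev system

$$e^{-s_0t},\qquad e^{-s_jt},\quad te^{-s_jt}\quad(1\le j\le n).$$

Then $D=\tilde\sigma_1-\tilde\sigma$ vanishes at $s_0$ and vanishes to second order at $s_1,\dots,s_n$. Suppose $D\not\equiv0$.

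The positive masses of $\sigma_1-\sigma$ lie at $\alpha$ and at no more than $n$ other points. Its masses therefore change sign at most $2n+1$ times, and this number can be reached only if the mass at $\alpha$ is positive. Since $D$ has at least $2n+1$ zeros, that mass is positive, and the listed zeros with the listed multiplicities are all the zeros of $D$. Thus $D(s)>0$ for large $s$, and $D$ does not change sign on $(s_0,\infty)$. ∎

**Proof of Theorem 4.1.** Put $n=k-1$ and fix $\varepsilon>0$. We apply the lemma twice, exchanging the roles of the two variables.

The first application approximates $N$ by a short exponential sum, by the method of Braess and Hackbusch [4]. By truncating, discretizing and rescaling $\gamma$, we obtain a finitely supported positive measure $\gamma_0$ on some $[0,T]$ with

$$N\le\tilde\gamma_0\le(1+\varepsilon)N\quad\text{on }[\eta,b].$$

Let $B$ be Zolotarev's product for $[a-\eta,b-\eta]$, and write its nodes as $s_1-\eta<\dots<s_n-\eta$. Apply Lemma 4.1 to $\gamma_0$ with $s_0=\eta$. After adding zero terms if necessary, the transform of the new measure is

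$$P(z)=\sum_{j=0}^nc_je^{-t_jz},\qquad c_j\ge0,\quad0=t_0<t_1<\dots<t_n.$$

The entire function $D=P-\tilde\gamma_0$ is nonnegative on $[\eta,\infty)$ and has double zeros at $s_1,\dots,s_n$. Since $P(\eta)=\tilde\gamma_0(\eta)$, we have $|D(z)|\le2(1+\varepsilon)N(\eta)$ for $\operatorname{Re}z\ge\eta$.

The quotient $D(z)/B(z-\eta)^2$ is bounded and analytic in this half-plane, and $|B(z-\eta)|=1$ on its boundary. By the maximum principle, the quotient obeys the same bound as $D$. As $N\ge N(b)$ on $[a,b]$, it follows that

$$N\le P\le(1+\varepsilon)MN\quad\text{on }[a,b].\tag{4.3}$$

The second application uses the exponents of $P$ as interpolation points. Given $y$, choose a finitely supported $p$ attaining $\rho_\infty(y)$, and put $d\sigma=dp/N$. Lemma 4.1 on $[a,b]$, with the points $t_0,\dots,t_n$, gives a nonzero measure $\sigma_1$ with at most $k$ atoms such that

$$\tilde\sigma_1\ge\tilde\sigma\ \text{ on }[0,\infty),\qquad\int P\,d\sigma_1=\int P\,d\sigma.$$

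By (4.3),

$$Z:=\int N\,d\sigma_1\le\int P\,d\sigma_1=\int P\,d\sigma\le(1+\varepsilon)M.$$

Define the probability measure $dp'=Z^{-1}N\,d\sigma_1$. Then $K_{p'}\in\mathcal K_k$, and

$$ZK_{p'}-K_p=\int_\Omega(\tilde\sigma_1-\tilde\sigma)(\tau(\xi))\,H_\xi\,d\nu(\xi)$$

is a kernel. Inversion reverses the order of positive definite matrices, so $\rho_k(y)\le Z\rho_\infty(y)$. Now let $\varepsilon\to0$. ∎

For Gaussians, the choice $\eta=a/2$ gives (2.3). With $\eta=a/k$ we have $N(\eta)/N(b)=(kb/a)^{d/2}$ and $(a-\eta)/(b-\eta)=a/b+O(1/k)$. Since $\log\zeta$ is smooth on $(0,1)$, the upper bound in (2.2) follows.

## 5 Optimality of the Gaussian rate

We prove the lower bound in (2.2). The inputs may be placed on a line, so we take $d=1$. In this section $n=k+1$, $\zeta=\zeta(a/b)$, and $C$ denotes positive constants depending only on $a,b$.

Put $g_\theta(\xi)=\sqrt{\theta/\pi}\,e^{-\theta\xi^2}$ and $g_p=\int g_\theta\,dp(\theta)$, so that

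$$K_p(x,x')=\int_{\mathbb R}e^{i\xi(x-x')}g_p(\xi)\,d\xi.$$

If $f(x)=\int e^{i\xi x}\phi(\xi)d\xi$ with $\phi$ real, even and integrable, then

$$\|f\|_{K_p}^2=\int\phi^2/g_p,\tag{5.1}$$

where the value $+\infty$ means that $f\notin\mathcal H_{K_p}$ [20, Theorem 10.12].

We shall construct a function whose best mixture has $k+1$ atoms, none of which can be spared cheaply. The first lemma places these atoms.

**Lemma 5.1.** *There are $s_1,\dots,s_n\in[a,b]$ with mutual distances at least $(Ck^3)^{-1}$ such that the products $B_j(\theta)=\prod_{i\ne j}\frac{\theta-s_i}{\theta+s_i}$ satisfy $B_j(s_j)^2\ge\zeta^k$ for all $j$.*

**Proof.** Take Fekete points, that is, points maximizing $\prod_{i<j}|s_i-s_j|/(s_i+s_j)$. Then $|B_j|$ attains its maximum over $[a,b]$ at $s_j$, and (4.2) gives $B_j(s_j)^2\ge\zeta^k$.

Write $B_j=P/Q$ with $Q=\prod_{i\ne j}(\theta+s_i)$. On $[a,b]$ we have $0\le Q'/Q\le k/(2a)$. Hence $\max_\Delta Q\le C\min_\Delta Q$ on each subinterval $\Delta$ of length $(b-a)/k$. Markov's inequality for polynomials of degree $k$ gives

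$$\max_\Delta|P'|\le\frac{2k^3}{b-a}\max_\Delta|P|\le\frac{2k^3}{b-a}|B_j(s_j)|\max_\Delta Q.$$

Therefore $|B_j'|\le|P'|/Q+|B_j|Q'/Q\le Ck^3|B_j(s_j)|$ on $[a,b]$. Since $B_j(s_i)=0$ for $i\ne j$, the mean value theorem gives the separation. ∎

The second lemma expresses rational functions of $\theta$ as Gaussian averages of bounded functions. Put

$$\omega(\theta)=\sqrt{\theta/\pi}\,(\theta+a)^{-2},\qquad T=9a^{-3/2}\sqrt n.$$

**Lemma 5.2.** *Let $\Pi$ be a product of at most $2n$ factors $(z-s)/(z+s)$ with $s\in[a,b]$. There is a real, even, continuous function $h$ with $|h|\le T$ and $\int hg_\theta=\omega(\theta)\Pi(\theta)$ for all $\theta>0$.*

**Proof.** The rational function $\Pi(z)/(z+a)^2$ vanishes at infinity and has its poles in $[-b,-a]$. It is thus the Laplace transform of the real exponential polynomial

$$u(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=-a/(2n)}\frac{e^{zt}\,\Pi(z)}{(z+a)^2}\,dz,\qquad t\ge0.$$

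On the line of integration, $|\Pi|\le\big(\frac{2n+1}{2n-1}\big)^{2n}\le9$ and $\int|z+a|^{-2}|dz|\le2\pi/a$. Hence $|u(t)|\le9a^{-1}e^{-at/(2n)}$.

Set $h(\xi)=|\xi|u(\xi^2)$. Then $|h|\le T$, and the substitution $t=\xi^2$ gives the required identity. ∎

**Proposition 5.1.** *There are $K_p\in\mathcal K_{k+1}$ and $f$ with $\|f\|_{K_p}=1$ such that*

$$\|f\|_K^2\ge1+C^{-1}k^{-9}\zeta^k\qquad\text{for every }K\in\mathcal K_k.$$

**Proof.** Let $p$ be uniform on the points of Lemma 5.1, and let $B(\theta)=\prod_{i=1}^n\frac{\theta-s_i}{\theta+s_i}$. Lemma 5.2 gives a function $h_0$ for $B^2$ and a function $h_j$ for each $B_j$. Put

$$w=1-\frac{h_0}{2T}\in\Big[\frac12,\frac32\Big],\qquad f(x)=\int e^{i\xi x}\sqrt{w(\xi)}\,g_p(\xi)\,d\xi.$$

For every probability measure $p'$ on $[a,b]$,

$$\int wg_{p'}=1-\frac1{2T}\int\omega B^2\,dp'.$$

As $B$ vanishes on the support of $p$, formula (5.1) gives $\|f\|_{K_p}^2=\int wg_p=1$. The identity $g_p^2/g_{p'}=2g_p-g_{p'}+(g_p-g_{p'})^2/g_{p'}$ now yields

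$$\varepsilon:=\|f\|_{K_{p'}}^2-1=\frac1{2T}\int\omega B^2\,dp'+\int w\,\frac{(g_p-g_{p'})^2}{g_{p'}}.$$

Both terms are nonnegative. Using $w\ge1/2$ and the Cauchy–Schwarz inequality, we obtain

$$\int\omega B^2\,dp'\le2T\varepsilon,\qquad\int|g_p-g_{p'}|\le\sqrt{2\varepsilon}.\tag{5.2}$$

Suppose $p'$ is carried by at most $k$ points. By the separation in Lemma 5.1, one of the $k+1$ points, say $s_j$, is at distance at least $(Ck^3)^{-1}$ from all of them. Hence $|B_j|\le Ck^3|B|$ on the support of $p'$. By (5.2) and Cauchy–Schwarz,

$$\begin{aligned}\frac{\omega(s_j)|B_j(s_j)|}{n}=\Big|\int\omega B_j\,dp\Big|&\le\Big|\int h_j\,(g_p-g_{p'})\Big|+\int\omega|B_j|\,dp'\\&\le T\sqrt{2\varepsilon}+Ck^3\sqrt{2T\varepsilon}\ \le\ Ck^{13/4}\sqrt\varepsilon.\end{aligned}$$

The left side is at least $\zeta^{k/2}/(Ck)$. Thus $\varepsilon\ge C^{-1}k^{-17/2}\zeta^k$, which implies the claim. ∎

It remains to pass to finite samples. Let $x_1,x_2,\dots$ be distinct and dense in $\mathbb R$, and let $y^{(m)}=(f(x_j))_{j\le m}$. Then $\rho_\infty(y^{(m)})\le1$, so $\rho_k(y^{(m)})\le\Lambda_k$.

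Consider the atoms and weights in $[a,b]^k\times\mathbb S^k$ whose kernel admits an interpolant of $y^{(m)}$ of squared norm at most $\Lambda_k$. These sets are nonempty, compact and decreasing in $m$. A common point gives a kernel $K\in\mathcal K_k$ and interpolants $f_m$ with $\|f_m\|_K^2\le\Lambda_k$ for all $m$.

A weak limit of a subsequence of $(f_m)$ lies in $\mathcal H_K$, so it is continuous. It agrees with $f$ at every $x_j$, and therefore equals $f$. Hence $\|f\|_K^2\le\Lambda_k$, and Proposition 5.1 completes the proof of Theorem 2.2. ∎

## 6 Proof of the main result

### 6.1 The equivalence

Fix $k$ and $y\ne0$. Let $p$ be a finitely supported measure attaining $\rho_k(y)$. Put $K=K_p$, $c=K_{\mathbf x}^{-1}y$ and $\Gamma=\sum_jc_j\Phi_j$. Then

$$\|\Gamma(\theta)\|_{\mathcal W}^2=(c,G_{\mathbf x}(\theta)c),\qquad\int\|\Gamma\|_{\mathcal W}^2\,dp=(c,y)=\rho_k(y).$$

The derivative of $\big(y,((1-t)K_{\mathbf x}+tG_{\mathbf x}(\theta))^{-1}y\big)$ at $t=0$ is $\rho_k(y)-\|\Gamma(\theta)\|_{\mathcal W}^2$. By minimality it is nonnegative when $\theta$ is an atom of $p$, and for every $\theta$ when $k=\infty$. Its mean under $p$ is zero. Consequently,

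$$\|\Gamma(\theta)\|_{\mathcal W}^2=\rho_k(y)\ \text{ at every atom},\qquad\|\Gamma\|_{\infty,\mathcal W}^2=\rho_\infty(y)\ \text{ if }k=\infty.\tag{6.1}$$

Suppose $k=\infty$. The vector $y$ is a convex combination of the vectors $G_{\mathbf x}(\theta)c$ over the atoms. By (6.1), these vectors lie in the affine hyperplane $(c,\cdot)=\rho_\infty(y)$, which has dimension $m-1$. By Carathéodory's theorem, $m$ of them suffice. The resulting mixture still satisfies $K_{\mathbf x}c=y$, so it is optimal with the same $c$. Hence $\rho_k=\rho_\infty$ for all $k\ge m$, and for those $k$ we use this mixture.

For any $k$, the function $f=\sum_jc_jK(x_j,\cdot)$ interpolates $y$ and has squared norm $\rho_k(y)$. The functional $L(\Psi)=\int\langle\Gamma,\Psi\rangle_{\mathcal W}\,dp$ lies in $\mathcal L_k$ and satisfies $D_{\mathbf x}L=y$. By (6.1), $\|L\|^2\le\rho_k(y)$. We claim that

$$L'\in\mathcal L_k,\quad D_{\mathbf x}L'=y\quad\Longrightarrow\quad\|L'\|^2\ge\rho_k(y).\tag{6.2}$$

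For $k\ge m$, this follows from $\rho_\infty(y)=(c,y)=L'(\Gamma)\le\|L'\|\sqrt{\rho_\infty(y)}$.

For $k<m$, write $L'(\Psi)=\sum_r\langle w_r,\Psi(\theta_r)\rangle_{\mathcal W}$ with distinct $\theta_r$. Urysohn's lemma gives $\|L'\|=\sum_r\|w_r\|_{\mathcal W}$. Put

$$\lambda_r=\frac{\|w_r\|_{\mathcal W}}{\|L'\|},\qquad K'=\sum_r\lambda_rG(\theta_r),\qquad c'=(K'_{\mathbf x})^{-1}y,\qquad\Gamma'=\sum_jc_j'\Phi_j.$$

Then

$$(c',y)=L'(\Gamma')\le\|L'\|\sum_r\lambda_r\|\Gamma'(\theta_r)\|_{\mathcal W}\le\|L'\|\sqrt{(c',y)}.$$

So $\|L'\|^2\ge(c',y)\ge\rho_k(y)$, which proves (6.2). In particular $\|L\|^2=\rho_k(y)$. For $y=0$ all these statements hold with $c=0$ and a single atom.

As $q$ is nondecreasing in its last argument, we conclude that

$$E_k(q)=V_k(q)=\inf_yq(y,\rho_k(y)).$$

The function of $y$ on the right is lower semi-continuous and has bounded sublevel sets, so it has a minimizer. The construction above, applied at that minimizer, proves (i).

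By (i), the inequality $\rho_k\le\Lambda\rho_\infty$ implies $E_k(q)\le E_\infty(q_\Lambda)$ for all acceptable $q$. Conversely, assume the latter and take $q(c,t)=\mu^{-1}|c-y|^2+t$. Choose $\alpha>0$ with $\alpha I\preceq G_{\mathbf x}(\theta)$ for all $\theta$. By (3.1),

$$\frac{\rho_k(y)}{1+\mu/\alpha}\le\min_{K\in\mathcal K_k}\big(y,(K_{\mathbf x}+\mu I)^{-1}y\big)=E_k(q)\le E_\infty(q_\Lambda)\le\Lambda\rho_\infty(y).$$

Letting $\mu\to0$ proves (ii).

### 6.2 Removing atoms from a quadratic

We need an auxiliary estimate of Maurey type [14] with a finite population correction. When $k$ divides $n$, it follows from the sampling scheme of Rao, Hartley and Cochran [16]. Related sharp estimates for equal weights appear in [18], and the case $k=n-1$ is akin to the inequalities between the inradius and circumradius of a simplex [6]. We include a proof of the form we use.

Given $z_1,\dots,z_n\in\mathbb R^m$ and $\lambda\in\mathbb S^n$, write

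$$z(\lambda)=\sum_r\lambda_rz_r,\qquad\operatorname{var}(\lambda)=\sum_r\lambda_r|z_r-z(\lambda)|^2=\sum_r\lambda_r|z_r|^2-|z(\lambda)|^2.$$

**Lemma 6.1.** *Let $n\ge2$ and $1\le k\le n$, and let $F(\lambda)$ be the sum of $|z(\lambda)|^2$ and an affine function of $\lambda$. For each $p\in\mathbb S^n$ there is $\lambda\in\mathbb S^n$ with at most $k$ nonzero entries such that*

$$F(\lambda)\le F(p)+v_{n,k}\operatorname{var}(p).$$

**Proof.** The case $k=n$ is trivial. For $k=1$, the $p$-average of $F$ over the vertices of $\mathbb S^n$ equals $F(p)+\operatorname{var}(p)$, so some vertex works.

Next let $k=n-1$, so that $v_{n,k}=(n-1)^{-2}$. We may assume that all $p_r$ are positive. If the $z_r$ are affinely dependent, then $F$ is affine on some chord of $\mathbb S^n$ through $p$, and one endpoint of that chord works.

Otherwise, identify $\mathbb S^n$ with the simplex spanned by the $z_r$. By completing the square, choose the origin in its affine hull so that $F$ is the squared norm plus a constant. Put $z=z(p)$, and let $\varrho$ be the distance from the origin to the boundary of the simplex. We must show that

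$$\varrho^2-|z|^2\le\operatorname{var}(p)/(n-1)^2.\tag{6.3}$$

We may assume $|z|<\varrho$. The open ball of radius $\varrho$ about the origin then meets the simplex and misses its boundary, so it lies inside the simplex.

Let $d_r$ be the gradient of the $r$-th barycentric coordinate, so that $\sum_rd_r=0$. This coordinate is nonnegative on the ball and equals $p_r-(d_r,z)$ at the origin. Hence $\varrho|d_r|\le p_r-(d_r,z)$. With $Y=\sum_r|d_r|^2/p_r$, we get

$$\varrho^2Y\le\sum_r\frac{(p_r-(d_r,z))^2}{p_r}=1+\sum_r\frac{(d_r,z)^2}{p_r}\le1+|z|^2Y.$$

Thus $\varrho^2-|z|^2\le1/Y$. On the other hand, Cauchy–Schwarz gives

$$n-1=\sum_r(1-p_r)=\sum_r(d_r,z_r-z)\le\sqrt{Y\operatorname{var}(p)}.$$

This proves (6.3).

Finally, for $2\le k\le n-2$ we use induction on $n$. Put $v'=v_{n-1,k}<1$ and $F_1=F+v'\operatorname{var}$. The function $F_1/(1-v')$ has the form required by the lemma. By the case just proved, there is $p'\in\mathbb S^n$ with a zero entry such that

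$$F_1(p')\le F(p)+\Big(v'+\frac{1-v'}{(n-1)^2}\Big)\operatorname{var}(p)=F(p)+v_{n,k}\operatorname{var}(p).$$

The equality follows from $1-v_{n,k}=\frac{n(k-1)}{k(n-1)}$. The induction hypothesis, applied on a facet containing $p'$, gives $\lambda$ with at most $k$ nonzero entries and $F(\lambda)\le F_1(p')$. ∎

### 6.3 The upper bound

Replacing $G_{\mathbf x}(\theta)$ by $S^{-1/2}G_{\mathbf x}(\theta)S^{-1/2}$ and $y$ by $S^{-1/2}y$, we may assume $S=I$. Put $\delta=\kappa-1$ and $v=v_{m,k}$.

By Section 6.1, there are $\theta_1,\dots,\theta_m$ and $p\in\mathbb S^m$ such that

$$\rho_\infty(y)=(y,(I+A)^{-1}y),\qquad A=\sum_rp_rA_r,\qquad A_r=G_{\mathbf x}(\theta_r)-I.$$

Here $0\preceq A_r\preceq\delta I$, and therefore $A_r^2\preceq\delta A_r$.

We majorize the inverse by a quadratic function of the weights. For any $A'\succeq0$ and any $u\in\mathbb R^m$,

$$(y,(I+A')^{-1}y)\le|y-A'u|^2+(u,A'u).$$

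This is (3.1) with $\mu=1$, tested on the function with coefficient vector $u$. Fix $u$ and put

$$z_r=A_ru,\qquad F(\lambda)=|y-z(\lambda)|^2+(u,z(\lambda)).$$

Then $\rho_k(y)\le F(\lambda)$ whenever $\lambda\in\mathbb S^m$ has at most $k$ nonzero entries. Moreover,

$$\operatorname{var}(p)=\sum_rp_r(u,A_r^2u)-|Au|^2\le(u,(\delta A-A^2)u).$$

Set $D=I+v(\delta I-A)$. Lemma 6.1 gives

$$\rho_k(y)\le|y-Au|^2+(u,Au)+v\,(u,(\delta A-A^2)u)=|y-Au|^2+(u,ADu).$$

The matrix $D$ is positive definite and commutes with $A$. We now choose $u=(A+D)^{-1}y$. Then $y-Au=Du$, and so

$$\rho_k(y)\le(y,D(A+D)^{-1}y).\tag{6.4}$$

On an eigenvector of $A$ with eigenvalue $\delta t$, $0\le t\le1$, the matrix $D(A+D)^{-1}$ has eigenvalue

$$\psi(t)=\frac{1+v\delta(1-t)}{1+\delta t+v\delta(1-t)}.$$

By Cauchy–Schwarz, $\frac{\kappa}{1-t}+\frac{1+v\delta}{t}\ge(\sqrt\kappa+\sqrt{1+v\delta})^2$ for $0<t<1$. Hence, for all $t\in[0,1]$,

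$$(1+\delta t)\psi(t)=1+\frac{v\delta^2t(1-t)}{\kappa t+(1+v\delta)(1-t)}\le\Lambda(m,k,\kappa),\tag{6.5}$$

with equality at

$$t_*=\frac{\sqrt{1+v\delta}}{\sqrt\kappa+\sqrt{1+v\delta}}.$$

Thus $D(A+D)^{-1}\preceq\Lambda(m,k,\kappa)(I+A)^{-1}$, and (6.4) gives $R_k(G,\mathbf x)\le\Lambda(m,k,\kappa)$.

### 6.4 The extremal family

Let $t=t_*$ and let $e\in\mathbb R^m$ be a unit vector. Let $h_1,\dots,h_m$ be the vertices of a regular simplex inscribed in the unit sphere of $e^\perp$. Thus $\sum_rh_r=0$ and $(h_r,h_s)=-1/(m-1)$ for $r\ne s$. On $\Theta=\mathcal X=\{1,\dots,m\}$ define

$$G_{\mathbf x}(r)=I+\delta\varphi_r\varphi_r^{\mathsf T},\qquad\varphi_r=\sqrt t\,e+\sqrt{1-t}\,h_r.\tag{6.6}$$

The $\varphi_r$ are unit vectors, so this family is $\kappa$-conditioned. The uniform mixture maps $e$ to $(1+\delta t)e$. Therefore $\rho_\infty(e)\le1/(1+\delta t)$.

Now let $K$ be any mixture carried by a set $U$ of $k$ indices, and put $\bar\varphi=k^{-1}\sum_{r\in U}\varphi_r$. For each $r\in U$,

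$$(\varphi_r,\bar\varphi)=t+\frac{1-t}{k}\Big(1-\frac{k-1}{m-1}\Big)=t+v(1-t)=:w.$$

Averaging over $U$ gives $|\bar\varphi|^2=w$. Take $c=e-\gamma\bar\varphi$ with $\gamma=\delta\sqrt t/(1+\delta w)$. The number $(c,\varphi_r)=\sqrt t/(1+\delta w)$ is the same for all $r\in U$. Whatever the weights of $K$ are, it follows that

$$\begin{aligned}(e,K_{\mathbf x}^{-1}e)&\ge2(c,e)-(c,K_{\mathbf x}c)\\&=1-\gamma^2w-\frac{\delta t}{(1+\delta w)^2}=1-\frac{\delta t}{1+\delta w}=\psi(t).\end{aligned}$$

Hence $\rho_k(e)/\rho_\infty(e)\ge(1+\delta t)\psi(t)=\Lambda(m,k,\kappa)$, by the equality case of (6.5). This completes the proof of Theorem 2.1. ∎

## 7 Summary

The equivalence in [12] between learning the kernel and regularization in feature space holds under any budget on the number of atoms. The worst-case cost of the budget is exactly (1.2), and the representer theorem is the case in which this cost vanishes.

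For Gaussian kernels with variances in a compact interval, the least number of atoms that guarantees a factor $1+\varepsilon$ on all data sets is

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\zeta(a/b))}\qquad(\varepsilon\to0).$$

The leading constant does not depend on the dimension.

Two questions remain. The powers of $k$ in (2.2) do not match, and we do not know the correct one. Also, Lemma 4.1 relies on the ordering of a single parameter, so Gaussians with a matrix of variances need a different argument.

## References

[1] A. Argyriou, C.A. Micchelli and M. Pontil. Learning convex combinations of continuously parameterized basic kernels. *Proc. COLT*, 338–352, 2005.

[2] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, **38**: 1227–1248, 2017. Numbering as in arXiv:1609.09494.

[3] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.*, **29**: 1260–1281, 2019.

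[4] D. Braess and W. Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA J. Numer. Anal.*, **25**: 685–697, 2005.

[5] K. Bredies and M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. Partial Differential Equations*, **59**: 14, 2020.

[6] S. Drozdov. Egan conjecture holds. arXiv preprint, 2023.

[7] R. Jin, T. Yang and M. Mahdavi. Sparse multiple kernel learning with geometric convergence rate. arXiv:1302.0315, 2013.

[8] S. Karlin and W.J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[9] Y.M. Koyama. Exponential sum approximations of finite completely monotonic functions. arXiv:2301.08931, 2023.

[10] Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[11] C.A. Micchelli and M. Pontil. Learning the kernel function via regularization. *J. Machine Learning Research*, **6**: 1099–1125, 2005.

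[12] C.A. Micchelli and M. Pontil. Feature space perspectives for learning the kernel. Research Note RN/05/11, University College London, 2005.

[13] G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[15] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[16] J.N.K. Rao, H.O. Hartley and W.G. Cochran. On a simple procedure of unequal probability sampling without replacement. *J. Royal Statist. Soc. B*, **24**: 482–491, 1962.

[17] G. Sagnol. Computing optimal designs of multiresponse experiments reduces to second-order cone programming. *J. Statist. Plann. Inference*, **141**: 1684–1708, 2011.

[18] R. Tinarrage. Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854, 2026.

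[19] E. Wachspress. *The ADI Model Problem*. Springer, 2013.

[20] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
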